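\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\rot}{\operatorname{curl}}
\newcommand{\di}{\operatorname{div}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
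\newcommand{\D}{\mathcal{D}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\title{Universal Dipoles in the Optimal Control \\ of an Eddy Current Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the optimal control of a time-harmonic eddy current system by a dipole when the conductivity is not homogeneous near the source. The dipole is spread over a ball of radius $\eps$ inside a fixed conducting ball $B$ of constant permeability, and the fields are observed outside $B$. Let $\Y$ be the closure of the space of observations produced by all currents in $B$. Suppose that $B$ is filled with two isotropic materials whose conductivity ratio exceeds an absolute constant. We prove that, for a Baire generic arrangement of the materials and a Baire generic position of the dipole, \emph{every} linear map $\R^3\to\Y$ is a cluster point of the control-to-state maps as $\eps\to0$. Thus one dipole of fixed position and intensity approximates the exterior field of every current in $B$. For a quadratic tracking problem with positive control cost, the cluster points of the optimal controls fill the intersection of the admissible box with an explicit ball. Some contrast is necessary: if the ratio is close to one, all limit observations at a given position lie in a space of complex dimension at most three.
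\end{abstract}

\section{Introduction}

A concentrated source in a conductor is usually modelled by a current dipole, whose field is defined by subtracting a fundamental solution. We refer to Wolters \textit{et al.} \cite{Wol} for the electrostatic problem and to Alonso Rodr\'iguez \textit{et al.} \cite{ACV} for time-harmonic eddy currents. Caselli \cite{Cas} built an optimal control theory on this device. The control is the intensity $\p\in\R^3$ of a dipole at a fixed point, and the cost tracks the electric and magnetic fields outside a ball around that point. His results on well-posedness and optimality assume \emph{local homogeneity}: the permeability and the conductivity are scalar constants near the dipole. We ask how much can survive if the conductivity is only bounded above and below.

By duality, this is a question about the value of the adjoint state at one point. For the scalar conductivity equation, Valli \cite{Val} treats dipoles when the coefficient is Lipschitz near the source, and Maz'ya and McOwen \cite{MM} give sharp criteria for the differentiability of solutions at a point under a square-Dini condition. In the opposite direction, gradients may be unbounded for measurable coefficients (Meyers \cite{Mey}) and even for continuous ones (Jin \textit{et al.} \cite{JMV}). In radial examples of this kind the medium changes only the apparent strength of a regularized dipole. One could therefore hope that a point source always carries three degrees of freedom, and that the theory of \cite{Cas} extends to rough conductors after the intensity is renormalized.

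We show that the failure can be as large as the state equation allows. Spread the dipole over $B_\eps(\x)$, inside a fixed ball $B$ of constant permeability. The control-to-state map, observed outside $B$, takes values in the infinite-dimensional space $\Y$ generated by all complex currents in $B$. We call $\x$ \emph{universal} if every real-linear map $\R^3\to\Y$ is a cluster point of these maps as $\eps\to0$. Theorem \ref{main} states that, for two isotropic materials whose conductivity ratio exceeds an absolute constant, a Baire generic point of a Baire generic mixture is universal. A prescribed point can also be made universal with a mixture that is locally polyhedral away from it. At a universal point no renormalization of the intensity gives a nonzero limit, and the optimal controls accumulate at every point permitted by an elementary a priori bound (Theorem \ref{control}). For ratios close to one there are no universal points (Proposition \ref{small}).

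The main task is to turn a dipole into a multipole of arbitrarily high order, with a contrast that does not depend on the order. Very general responses are known to be available with unbounded contrast, see Camar-Eddine and Seppecher \cite{CS}, or with active sources, see Onofrei \cite{Ono}, but neither is allowed here. We raise the order one unit at a time by a twisted resistive layer, whose discrete symmetry prevents induction from recreating lower multipoles. A weak perturbation of the conductivity then converts a high multipole into any combination of much lower electric and magnetic ones. In this last step induction is useful, since it supplies the complex phases.

Several ideas are borrowed. Passing from one mode to another through successive layers goes back to the counterexamples to unique continuation of Pli\'s \cite{Pli} and Meshkov \cite{Mes}. The twist is a variant of the field rotator of Chen and Chan \cite{CC}, and the use of Baire's theorem is standard for universal objects \cite{GE}. Related three-dimensional effects are the change of sign of the corrector's determinant found by Briane \textit{et al.} \cite{BMN}, and the recent nonuniqueness in Calder\'on's problem for bounded scalar conductivities; see Chen \textit{et al.} \cite{CJLT} and the preprint of OpenAI discussed there. We know of no earlier universality result for point sources, even for the scalar equation.

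The paper is organized as follows. Section 2 fixes the setting. Section 3 deals with the state equation and contains the construction. Section 4 draws the consequences for the control problem.

\section{Preliminaries}

\textbf{Geometrical assumptions.} Let $\Omega_C\Subset\Omega\subset\R^3$ be bounded, simply connected Lipschitz domains such that $\Omega_I:=\Omega\setminus\overline{\Omega_C}$ is connected. The coefficients $\mu$, $\sigma$, $\bm\epsilon$ are real, symmetric, bounded and uniformly positive definite in $\Omega$, $\Omega_C$, $\Omega_I$ respectively, and $\omega>0$. We fix a ball $B\Subset\Omega_C$ with centre $\x_0$, in which $\mu$ is a scalar constant $\mu_0$. Only $\sigma|_B$ will be varied.

\medskip\noindent
\textbf{Notation.} Function spaces are complex, and the dot product is bilinear. We set
\begin{gather*}
\mathbf V:=\{\vv\in \bm H(\rot;\Omega):\ \di(\bm\epsilon\vv)=0\text{ in }\Omega_I,\ \bm\epsilon\vv\cdot\mathbf n=0\text{ on }\partial\Omega\},\\
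a_\sigma[\mathbf u,\vv]:=\int_\Omega\mu^{-1}\rot\mathbf u\cdot\rot\vv+i\omega\int_{\Omega_C}\sigma\mathbf u\cdot\vv .
\end{gather*}
By \cite[Corollary 1]{Cas}, $|a_\sigma[\vv,\overline\vv]|\ge c\|\vv\|^2_{\bm H(\rot;\Omega)}$ on $\mathbf V$, where $c>0$ depends on $\sigma$ only through its lower bound. Hence each current $\J\in\bm L^2(B)$ has a unique state $\E_\J\in\mathbf V$, defined by
\begin{equation}\label{state}
a_\sigma[\E_\J,\vv]=-i\omega\int_B\J\cdot\vv\qquad\forall\vv\in\mathbf V .
\end{equation}
Given weights $\nu_E,\nu_H\ge0$, not both zero, we define the observation operator and the space of observations by
\[
\Ob\vv:=(\sqrt{\nu_E}\,\vv,\sqrt{\nu_H}\,\mu^{-1}\rot\vv)\in\bm L^2(\Omega\setminus\overline B)^2,
\qquad \Y:=\overline{\{\Ob\E_\J:\J\in\bm L^2(B)\}} .
\]
The inner product $\langle\cdot,\cdot\rangle$ of observations is linear in its first argument. A change of $\sigma|_B$ can be absorbed into $\J$, so $\Y$ does not depend on $\sigma|_B$. It has infinite dimension.\footnote{Take $\sigma|_B$ equal to a scalar constant. If $\Ob\E_\J=0$, then $\E_\J=0$ in $\Omega_C\setminus\overline B$. Testing \eqref{state} with an entire solution $\W$ of \eqref{hom}, cut off outside a neighbourhood of $\overline B$, gives $\int_B\J\cdot\W=0$. So the kernel of $\J\mapsto\Ob\E_\J$ has infinite codimension.} We write $\mathcal L$ for the separable Banach space of real-linear maps $\R^3\to\Y$.

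\medskip\noindent
\textbf{Regularized dipoles.} For $B_\eps(\x)\Subset B$ define $S^\sigma_{\x,\eps}\in\mathcal L$ by
\[
S^\sigma_{\x,\eps}\p:=\Ob\E_\J,\qquad \J=\p\,|B_\eps|^{-1}1_{B_\eps(\x)} .
\]
The adjoint state $\U_\phi\in\mathbf V$ of $\phi\in\Y$ solves $a_\sigma[\vv,\U_\phi]=-i\omega\langle\Ob\vv,\phi\rangle$ for all $\vv\in\mathbf V$. It satisfies the source-free equation in $B$, and
\begin{equation}\label{dual}
\langle\Ob\E_\J,\phi\rangle=\int_B\J\cdot\U_\phi .
\end{equation}
If $\sigma$ is a scalar constant $\sigma_0$ near $\x$, then near $\x$ the field $\U_\phi$ solves
\begin{equation}\label{hom}
\rot\rot\W+i\kappa\W=0,\qquad\kappa:=\omega\mu_0\sigma_0 .
\end{equation}
Solutions of \eqref{hom} satisfy $\di\W=0$ and $\Delta\W=i\kappa\W$. They are analytic, and their mean over $B_\eps(\x)$ is $m(\eps)\W(\x)$, where $m(\eps)=1+O(\eps^2)$ does not depend on $\W$. Therefore, as long as $\sigma=\sigma_0$ in $B_\eps(\x)$,
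\begin{equation}\label{point}
S^\sigma_{\x,\eps}=m(\eps)S^\sigma_\x,\qquad\text{where}\quad\langle S^\sigma_\x\p,\phi\rangle:=\p\cdot\U_\phi(\x).
\end{equation}
The same mean value property, applied to the fundamental solution, identifies $S^\sigma_\x\p$ with the observation of the dipole state of \cite{Cas}.

\begin{defi}
A point $\x\in B$ is \emph{universal} for $\sigma$ if for every $T\in\mathcal L$ there are radii $\eps_n\to0$ such that $\|S^\sigma_{\x,\eps_n}-T\|\to0$.
\end{defi}

\section{Analysis of the state equation: the fields of a coated dipole}

In the first three subsections the dipole lies at the origin of a homogeneous conductor filling $\R^3$, and $\kappa>0$ is fixed. We write $r=|\x|$ and $z=x_1+ix_2$. Let $\mathcal W_R$ be the space of solutions of \eqref{hom} in $\bm L^2(B_R)$. Limits and error terms involving an arbitrary solution $\W$ are meant uniformly on the unit ball of $\mathcal W_R$, for each fixed $R>0$.

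\subsection{Coatings and multipoles}

Let $\Lambda\ge2$ be the absolute constant that will be fixed in Lemma \ref{twist}. A \emph{coating of radius $\rho$} is a measurable, real symmetric matrix field $A$ with $\Lambda^{-1}\le A\le\Lambda$, equal to $I$ near the origin and outside $B_\rho$. It represents the conductivity $\sigma_0A$. For $\tau\ge0$ put
\[
\Phi_\tau:=\frac{e^{-\sqrt{i\tau}\,r}}{4\pi r},\qquad \G_\tau\mathbf F:=(\nabla\di-i\tau)(\Phi_\tau*\mathbf F),\qquad\re\sqrt{i\tau}\ge0 .
\]
The symbol of $\G_\tau$ is $-(\xi\xi^T+i\tau)/(|\xi|^2+i\tau)$. Hence $\|\G_\tau\|\le1$ on $\bm L^2(\R^3)$, and $(\rot\rot+i\tau)\G_\tau\mathbf F=-i\tau\mathbf F$. The total field produced by an incident field $\W$ is defined by
\begin{equation}\label{LS}
\W^{A,\tau}=\W+\G_\tau\big((A-I)\W^{A,\tau}\big),\qquad \W^A:=\W^{A,\kappa}.
\end{equation}
For $\tau>0$ this says that $\mathbf Z=\W^{A,\tau}-\W\in\bm H(\rot;\R^3)$ solves $\rot\rot\mathbf Z+i\tau A\mathbf Z=-i\tau(A-I)\W$. For $\tau=0$ it says that $\mathbf Z\in\bm L^2(\R^3)$ is a gradient and $\di(A\mathbf Z+(A-I)\W)=0$. In both cases the Lax--Milgram lemma gives a unique solution, and testing with $\overline{\mathbf Z}$ gives
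\begin{equation}\label{energy}
\|\W^{A,\tau}-\W\|_{\bm L^2(\R^3)}\le\Lambda^2\|\W\|_{\bm L^2(\operatorname{supp}(A-I))}.
\end{equation}

A \emph{multipole} is a finite complex combination of the functionals $\W\mapsto\partial^\gamma W_j(0)$. In view of \eqref{point}, a coated dipole is described by the three functionals $\W\mapsto\W^A(0)$.

\begin{defi}
A triple $\g=(g_1,g_2,g_3)$ of multipoles is \emph{attainable} if there are coatings $A_n$ of radii $\rho_n\to0$ such that $\W^{A_n}(0)\to\g(\W)$.
\end{defi}

\begin{lem}[Nesting]\label{nest}
\textup{(i)} Let the coatings $A_n$ attain $\g$, and fix $R,C>0$. Suppose that $\U\in\mathcal W_R$, that $\rot\rot\U_n+i\kappa A_n\U_n=0$ in $B_R$, and that $\|\U_n-\U\|_{\bm L^2(B_R)}\le C\|\U\|_{\bm L^2(B_{\rho_n})}$. Then $\U_n(0)\to\g(\U)$, uniformly for $\U$ in bounded subsets of $\mathcal W_R$.

\textup{(ii)} If the triples $\mathbf f_k$ are attainable and $\mathbf f_k(\W^{A'_k})\to\g(\W)$ for some coatings $A_k'$ of radii $\rho'_k\to0$, then $\g$ is attainable.
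\end{lem}
\begin{proof}
(i) The field $\W_n:=\U_n-\G_\kappa((A_n-I)\U_n)$ belongs to $\mathcal W_R$, and $\U_n=\W_n^{A_n}$. By the hypothesis and interior estimates,
\[
\|\W_n-\U\|_{\bm L^2(B_R)}\le C'\|\U\|_{\bm L^2(B_{\rho_n})}\le C''\rho_n^{3/2}\|\U\|_{\bm L^2(B_R)} .
\]
Thus $\U_n(0)=\g(\W_n)+o(1)=\g(\U)+o(1)$.

(ii) Fix $k$ and let $A_n$ attain $\mathbf f_k$. For large $n$, $\widetilde A_n:=A'_k+A_n-I$ is a coating of radius $\rho'_k$. Put $\U=\W^{A'_k}$ and $\U_n=\W^{\widetilde A_n}$. Then $(\rot\rot+i\kappa\widetilde A_n)(\U_n-\U)=-i\kappa(A_n-I)\U$ in $\R^3$. By the energy estimate, (i) applies in a ball where $A'_k=I$. We may therefore choose $n=n(k)$ so that
\[
|\W^{\widetilde A_n}(0)-\mathbf f_k(\W^{A'_k})|\le k^{-1}\|\W\|_{\bm L^2(B_{\rho_k'})}
\]
for all $\W$. These coatings attain $\g$.
\end{proof}

We next compute the effect of a rescaled coating. Let $\mathcal H_n$ be the space of homogeneous harmonic polynomials of degree $n$. The space of homogeneous, harmonic, divergence-free polynomial fields of degree $j$ has the classical decomposition
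\[
\mathcal P_j=\nabla\mathcal H_{j+1}\oplus(\nabla\mathcal H_j\times\x).
\]
Each $\PP\in\mathcal P_j$ is the leading term of a vector wave function $\PP^\tau$, which solves \eqref{hom} with $\tau$ in place of $\kappa$ (cf. \cite[Section 6.5]{CK}). Explicitly, for $h\in\mathcal H_n$ with $n\ge1$,
\[
h^\tau:=h\sum_{k\ge0}\frac{(i\tau r^2)^k}{\prod_{s=1}^k2s(2s+2n+1)},\qquad
(\nabla h\times\x)^\tau:=\rot(\x h^\tau),\qquad(\nabla h)^\tau:=\frac{\rot\rot(\x h^\tau)}{n+1}.
\]
The linear map $\PP\mapsto\PP^\tau$ commutes with orthogonal changes of variables. Moreover $\PP^\tau=\PP+i\tau\dot\PP+O(\tau^2)$ locally uniformly, and $\dot\PP$ is real when $\PP$ is real.

The leading Taylor term of a nonzero solution of \eqref{hom} lies in some $\mathcal P_j$. Successive subtractions therefore define continuous linear maps $c_j:\mathcal W_R\to\mathcal P_j$ such that, for every $n$,
\begin{equation}\label{taylor}
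\W=\sum_{j\le n}(c_j\W)^\kappa+O(r^{n+1}).
\end{equation}

Let $A$ be a coating \emph{carried by} $\D:=\{1\le r\le2\}$, meaning that $A=I$ elsewhere. Let $e$ be a multipole containing only derivatives of order $d$. We define the \emph{transfer coefficient}
\begin{equation}\label{transfer}
t_A^\tau(e,\PP):=e\big((\PP^\tau)^{A,\tau}\big)=e(\PP^\tau)+\int_\D(A-I)\K_e^\tau\cdot(\PP^\tau)^{A,\tau},
\end{equation}
where $\K^\tau_e$ is the kernel of $\mathbf F\mapsto e(\G_\tau\mathbf F)$ on $\D$. Put $A_\rho:=A(\cdot/\rho)$ and $\tau=\kappa\rho^2$. Then $\PP^\kappa(\rho\x)=\rho^j\PP^\tau(\x)$ for $\PP\in\mathcal P_j$. Rescaling \eqref{LS} and \eqref{taylor}, and using \eqref{energy} for the remainder, we obtain
\begin{equation}\label{scale}
e(\W^{A_\rho})=\sum_{j\le n}\rho^{\,j-d}\,t_A^\tau(e,c_j\W)+O(\rho^{\,n+1-d}),
\end{equation}
uniformly in $A$. Finally, the power series $4\pi\Phi_\tau=r^{-1}-\sqrt{i\tau}+\frac{i\tau}2r+\cdots$ gives
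\begin{equation}\label{lowfreq}
\G_\tau=\G_0+i\tau\dot\G+O(\tau^{3/2})\ \text{ on }\bm L^2(\D),\qquad
\K_e^\tau=\K_e^0+i\tau\dot\K_e+O(\tau^{3/2})\ \text{ in }\bm L^2(\D).
\end{equation}
Both $\G_0$ and $\dot\G$ are real operators; the kernel of $\dot\G$ is $\nabla^2r/(8\pi)-\Phi_0I$. The resolvent identity and \eqref{energy} now give $t^\tau_A=t^0_A+O(\tau)$.

\begin{lem}[Amplification]\label{amp}
If $(g_1,g_2,g_3)$ is attainable, so is $(\lambda g_1,\lambda g_2,\lambda'g_3)$ for all $\lambda,\lambda'>0$.
\end{lem}
\begin{proof}
For small $s\in\R^2$ let $A=I+1_\D\big(s_1\x\x^T/r^2+s_2(3x_3^2/r^2-1)I\big)$. By \eqref{scale}, $\W^{A_\rho}(0)\to M(s)\W(0)$ for a real matrix $M(s)$ that depends smoothly on $s$. By symmetry it has the form $\diag(\lambda,\lambda,\lambda')$. Since $\nabla^2\Phi_0=(3\x\x^T/r^2-I)/(4\pi r^3)$,
\[
M(s)=I+\int_\D\nabla^2\Phi_0\,(A-I)+O(|s|^2)=I+\Big(\tfrac23s_1I+\tfrac25s_2\diag(-1,-1,2)\Big)\log2+O(|s|^2).
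\]
So $(\lambda,\lambda')$ covers a neighbourhood of $(1,1)$. Apply Lemma \ref{nest}(ii) with $\mathbf f_k(\W)=M(s)\W(0)$ and with coatings $A'_k$ that attain $\g$. It shows that $M(s)\g$ is attainable, and iteration gives all positive $\lambda,\lambda'$.
\end{proof}

\subsection{A twisted layer}

An orthogonal matrix $\mathcal R$ acts on fields by $\W\mapsto\mathcal R^T\W(\mathcal R\,\cdot)$, and similarly on functions and tensors. Let $\mathcal R_\varphi$ be the rotation by $\varphi$ about the $x_3$-axis. An object has \emph{azimuthal number} $k$ if each $\mathcal R_\varphi$ multiplies it by $e^{ik\varphi}$. Thus $z$ and $\nabla z$ have number $1$, and $\x$ has number $0$. The words \emph{even} and \emph{odd} refer to the reflection $x_3\mapsto-x_3$. With $\partial_\pm=\partial_1\pm i\partial_2$, we set
\[
e_l^\pm(\W):=\partial_\pm^{\,l-1}(W_1\pm iW_2)(0)\quad(l\ge1),\qquad e^0(\W):=W_3(0).
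\]
The multipole $e_l^\pm$ vanishes on odd fields and on fields whose azimuthal number is not $\mp l$. Also $e_l^+(\nabla\bar z^{\,l})=e_l^-(\nabla z^l)=2^ll!$.

\begin{lem}\label{twist}
There is an absolute constant $\Lambda\ge2$ with the following property. For every $l\ge1$ there is a coating $A$ carried by $\D$, invariant under $\mathcal R_{2\pi/(2l+1)}$ and under $x_3\mapsto-x_3$, such that
\begin{equation}\label{three}
t^0_A(e_l^+,\nabla\bar z^{\,l})=0,\qquad t^0_A(e_l^+,\nabla z^{l+1})\ne0,\qquad t^0_A(e^0,\nabla x_3)>0 .
\end{equation}
\end{lem}
\begin{proof}
All constants in this proof are independent of $l$.

\emph{Step 1: the layer.} Let $Y_n$ be the positive multiple of $z^n$ with unit norm in $L^2(\Sp)$, where $\Sp$ is the unit sphere. Define
\[
\psi(\theta):=2\pi\int_{\{\theta'\in\Sp:\,|\theta_3'|\le|\theta_3|\}}|Y_l|^2,\qquad\theta\in\Sp .
\]
Under the probability measure $|Y_l|^2d\theta$, the function $\psi$ is uniformly distributed on $[0,2\pi]$. The density of $\theta_3$ is $(1-s^2)^l/\int_{-1}^1(1-u^2)^ldu\le(l+1)/2$, so $|\nabla_\Sp\psi|\le4\pi l$. Hence
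\[
\Psi(t,\theta):=(1+t)\,\mathcal R_{t\psi(\theta)}\theta,\qquad0<t<1/l,
\]
parametrizes the layer $L=\{1<r<R\}$, $R:=1+1/l$, with absolute bi-Lipschitz constants. We write $\tilde v=v\circ\Psi$ for functions on $L$, and $X^\sharp(\theta)=X(\mathcal R_{\psi(\theta)/l}\theta)$ for functions on $\Sp$. If $\varphi$ denotes longitude, then
\[
\overline{Y_l}^{\,\sharp}\,Y_l=e^{-i\psi}|Y_l|^2,\qquad Y_{l+1}^\sharp Y_l=\vartheta\,|Y_l||Y_{l+1}|,\qquad\vartheta:=e^{i(2l+1)\varphi+i(l+1)\psi/l}.
\]
For $\zeta\in\C$ with $|\zeta|\le\frac12$, put $\gamma:=1+\re(\zeta e^{i\psi})+\frac14\re\vartheta\in[\frac14,\frac74]$. Integrating first in $\varphi$, we find
\begin{equation}\label{overlap}
\int_\Sp\gamma\,\overline{Y_l}^{\,\sharp}\,Y_l=\frac\zeta2,\qquad\int_\Sp\gamma\,Y_{l+1}^\sharp Y_l=\frac18\int_\Sp|Y_l||Y_{l+1}|\ge\frac1{10}.
\end{equation}
The last inequality holds because $|Y_l|^2\ge\frac{2l+2}{2l+3}|Y_{l+1}|^2$ pointwise. Given $0<\delta<1$, let $A=I$ outside $L$, and define $A$ in $L$ by the change of variables
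\[
\int_LA\nabla v\cdot\nabla w=\int_0^{1/l}\!\!\int_\Sp\big(\delta\gamma\,\partial_t\tilde v\,\partial_t\tilde w+\delta^2\nabla_\Sp\tilde v\cdot\nabla_\Sp\tilde w\big)\,d\theta\,dt .
\]
Then $A$ has the required symmetries and $c\delta^2\le A\le C$. Once an absolute $\delta$ is chosen, this determines $\Lambda$.

\emph{Step 2: transmission.} Let $X$ be $\overline{Y_l}$ or $Y_{l+1}$, let $n$ be its degree, and let $h=\frac{n+1}{2n+1}(r/R)^nX$. Then $(\nabla h)^{A,0}=\nabla v$, where $\di(A\nabla v)=0$ and $v-h\in\dot H^1(\R^3)$. We compare $v$ with the continuous function $v_*$ given by
\[
v_*=0\ \text{ in }B_1,\qquad\tilde v_*=ltX^\sharp\ \text{ in }L,\qquad v_*=h+\tfrac n{2n+1}(R/r)^{n+1}X\ \text{ for }r>R .
\]
The exterior part is harmonic and has zero normal derivative at $r=R$. Hence $w=v-v_*\in\dot H^1$ satisfies $\int A\nabla w\cdot\nabla\bar w=-\int_LA\nabla v_*\cdot\nabla\bar w$. Since $\|\nabla_\Sp X^\sharp\|_{L^2(\Sp)}\le Cl$, it follows that
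\begin{equation}\label{small-energy}
\int_{\R^3}A\nabla w\cdot\nabla\bar w\le\int_LA\nabla v_*\cdot\nabla\bar v_*\le C\delta l .
\end{equation}
By symmetry, $w$ contains only azimuthal numbers congruent to $-l$ modulo $2l+1$. Its traces on $r=1$ and $r=R$ therefore contain only spherical harmonics of degree at least $l$. The Dirichlet principle in $B_1$ and outside $B_R$ bounds $l$ times their squared $L^2$ norms by \eqref{small-energy}. Thus
\[
\|\tilde v(0,\cdot)\|_{L^2(\Sp)}+\|\tilde v(1/l,\cdot)-X^\sharp\|_{L^2(\Sp)}\le C\sqrt\delta .
\]
Test the equation for $v$ with the function that equals $r^lY_l$ in $B_1$, $(1-lt)Y_l(\theta)$ in the coordinates of $L$, and zero elsewhere. This gives
\[
l\int_\Sp vY_l=\delta l\int_\Sp\gamma\,\big(\tilde v(1/l,\cdot)-\tilde v(0,\cdot)\big)Y_l-\delta^2\int_0^{1/l}\!\!\int_\Sp(1-lt)\nabla_\Sp\tilde v\cdot\nabla_\Sp Y_l .
\]
By \eqref{small-energy} and the Cauchy--Schwarz inequality, the last term has modulus at most $C(\delta l)^{1/2}(\delta^2l)^{1/2}$. Consequently
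\begin{equation}\label{asym}
\Big|\delta^{-1}\int_\Sp vY_l-\int_\Sp\gamma X^\sharp Y_l\Big|\le C\sqrt\delta .
\end{equation}
Fix $\delta$ so that $C\sqrt\delta\le1/20$.

Since $v$ is harmonic in $B_1$, $e_l^+(\nabla v)=\partial_+^lv(0)$ is a fixed nonzero multiple of $\int_\Sp vY_l$. For $X=\overline{Y_l}$, the continuous map $\zeta\mapsto\zeta-2\delta^{-1}\int_\Sp vY_l$ sends the disc $|\zeta|\le\frac12$ into itself, by \eqref{overlap} and \eqref{asym}. A Brouwer fixed point gives the first relation in \eqref{three}. For $X=Y_{l+1}$, the same two formulas give the second relation for every $\zeta$.

\emph{Step 3: the axial dipole.} The solution $v$ with $v-x_3\in\dot H^1$ is real and odd, and $v-x_3\to0$ at infinity. The weak and strong maximum principles give $v>0$ for $x_3>0$. As $v$ is harmonic in $B_1$, Hopf's lemma gives $\partial_3v(0)>0$.
\end{proof}

\begin{cor}[Raising the order]\label{raise}
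For every $l\ge1$ there is an invertible matrix $M_l\in\C^{2\times2}$ such that $\big(M_l(e_l^+,e_l^-),e^0\big)$ is attainable.
\end{cor}
\begin{proof}
For $l=1$ no coating is needed. Assume the claim for $l$, and take $A$ from Lemma \ref{twist}. For every $\tau$, the symmetries of $A$ force $t_A^\tau(e_l^+,\cdot)$ to vanish on odd fields, and on fields whose azimuthal number is not congruent to $-l$ modulo $2l+1$. In $\mathcal P_0\oplus\dots\oplus\mathcal P_l$, the fields in this congruence class are spanned by
\[
\nabla\bar z^{\,l},\qquad\nabla z^{l+1},\qquad\nabla(x_3\bar z^{\,l}),\qquad\nabla\bar z^{\,l}\times\x .
\]
The last two are odd. The first has degree $l-1$, and its transfer coefficient is $O(\tau)=O(\rho^2)$ by \eqref{three}. The coefficient of the second in $c_l\W$ is $e^-_{l+1}(\W)/(2^{l+1}(l+1)!)$. Hence \eqref{scale}, with $d=l-1$ and $n=l$, gives
\[
\rho^{-1}e_l^+(\W^{A_\rho})\to q\,e_{l+1}^-(\W),\qquad q\ne0 .
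\]
The problem with $\tau=0$ is real, so the same argument gives $\rho^{-1}e_l^-(\W^{A_\rho})\to\bar q\,e^+_{l+1}(\W)$. By reflection symmetry and \eqref{three}, $e^0(\W^{A_\rho})\to\lambda e^0(\W)$ with $\lambda>0$. The triples $(\rho^{-1}M_l(e_l^+,e_l^-),\lambda^{-1}e^0)$ are attainable by Lemma \ref{amp}, and Lemma \ref{nest}(ii) gives the claim for $l+1$.
\end{proof}

\subsection{Arbitrary multipoles}

We now scatter the multipoles $e_l^\pm$ from a weak coating. Write $\K:=\K_e^0$ and $\dot\K:=\dot\K_e$ for $e=e_l^+$; the corresponding fields for $e_l^-$ are their conjugates. We have
\[
\K^\tau_{e_l^+}=(-1)^{l-1}\big(\nabla\partial_+^l\Phi_\tau-i\tau\,(\partial_+^{\,l-1}\Phi_\tau)\nabla z\big),\qquad\partial_+^k f(r)=z^k(r^{-1}\partial_r)^kf(r).
\]
Expanding $\Phi_\tau$ gives, with nonzero real constants $k_0$ and $k_1$,
\begin{equation}\label{kernels}
\begin{aligned}
\K&=k_0\,z^{l-1}r^{-2l-3}\big(l\,r^2\nabla z-(2l+1)z\x\big),\\
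\dot\K&=k_1\,z^{l-1}r^{-2l-1}\big((l-2)r^2\nabla z-(2l-1)z\x\big).
\end{aligned}
\end{equation}
Since $l(2l-1)-(l-2)(2l+1)=2l+2$, these vectors are linearly independent over $\C$ wherever $z\ne0$.

\begin{lem}\label{onto}
Let $l\ge2$, let $\mathcal Q:=\mathcal P_0\oplus\dots\oplus\mathcal P_{l-2}$, and let $\mathcal Q'$ be its complex dual. The real-linear map
\[
\Theta(N):=\Big(\Q\mapsto\int_\D N\K\cdot\Q,\quad\PP\mapsto\int_\D\big(N\dot\K\cdot\PP+N\K\cdot\dot\PP\big)\Big),
\]
defined on bounded real symmetric matrix fields $N$ on $\D$, is onto $\mathcal Q'\times\mathcal Q'$.
\end{lem}
\begin{proof}
Otherwise some nonzero pair $(\Q,\PP)\in\mathcal Q^2$ satisfies $\re Z=0$ in $\D$, where
\[
Z:=\K\odot(\Q+\dot\PP)+\dot\K\odot\PP
\]
and $\odot$ is the symmetric tensor product. The fields $\K,\dot\K$ have azimuthal number $l$, whereas $\Q,\PP,\dot\PP$ contain only numbers of modulus at most $l-1$. So $Z$ contains only positive numbers and $\overline Z$ only negative ones. It follows that $Z=0$.

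At a point with $z\ne0$, every $\xi\in\C^3$ with $\xi\cdot\K=0$ then satisfies $(\xi\cdot\dot\K)(\xi\cdot\PP)=0$. As $\K$ and $\dot\K$ are independent, $\PP$ is a multiple of $\K$ at that point. By \eqref{kernels}, this implies the polynomial identity
\[
(2l+1)\,x_3\,(\x\cdot\PP)=(l+1)\,r^2P_3 .
\]
Thus $r^2$ divides $\x\cdot\PP$. But $\Delta(\x\cdot\PP)=2\di\PP+\x\cdot\Delta\PP=0$, and a harmonic polynomial divisible by $r^2$ vanishes. Since $\x\cdot\K\ne0$ for $z\ne0$, we get $\PP=0$. Then $\K\odot\Q=0$, so $\Q=0$ as well, a contradiction.
\end{proof}

\begin{prop}\label{all}
For any two multipoles $g_1,g_2$, the triple $(g_1,g_2,e^0)$ is attainable.
\end{prop}
\begin{proof}
Choose $l$ so that $g_1,g_2$ contain only derivatives of order at most $l-4$, and put $(g^+,g^-)=M_l^{-1}(g_1,g_2)$. Let $A=I+N$, with $N$ supported in $\D$ and $\|N\|_\infty\le\frac12$. Write $t^\pm:=t_A^\tau(e_l^\pm,\cdot)\in\mathcal Q'$, where $\tau=\kappa\rho^2$. We claim that for small $\rho$ there is $N=N(\rho)$, with $\|N(\rho)\|_\infty\to0$, such that
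\begin{equation}\label{goal}
t^\pm(\PP)=\rho^{\,l-3/2-j}g^\pm(\PP^\kappa)\qquad\forall\,\PP\in\mathcal P_j,\quad j\le l-2 .
\end{equation}
The right-hand side vanishes for $j>l-4$, so it is $O(\rho^{5/2})$.

For $\PP\in\mathcal Q$, azimuthal numbers show that $e_l^\pm(\PP^\tau)=0$. Hence \eqref{transfer} becomes
\[
t^\pm(\PP)=\int_\D N\K^\tau_{e_l^\pm}\cdot(I-\G_\tau N)^{-1}\PP^\tau .
\]
For $f\in\mathcal Q'$ put $f^*(\PP):=\overline{f(\overline\PP)}$. We insert \eqref{lowfreq} and use that $N$, $\G_0$, $\dot\G$ and $\PP\mapsto\dot\PP$ are real. Uniformly in $N$, this yields
\[
t^+=f_N+i\tau\dot f_N+O(\tau^{3/2}),\qquad(t^-)^*=f_N-i\tau\dot f_N+O(\tau^{3/2}),
\]
where $(f_N,\dot f_N)=\Theta(N)+O(\|N\|_\infty^2)$. Therefore
\[
\Theta_\rho(N):=\Big(\frac{t^++(t^-)^*}2,\ \frac{t^+-(t^-)^*}{2i\tau}\Big)=\Theta(N)+O(\|N\|_\infty^2+\rho).
\]
Condition \eqref{goal} is an equation $\Theta_\rho(N)=\xi_\rho$ with $\xi_\rho=O(\rho^{1/2})$. By Lemma \ref{onto}, $\Theta$ has a real-linear right inverse $\xi\mapsto N_\xi$. For small $\rho$, the continuous map $\xi\mapsto\xi-\Theta_\rho(N_\xi)+\xi_\rho$ sends the ball $|\xi|\le\rho^{1/3}$ into itself. A fixed point proves the claim.

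With this choice of $A$, formula \eqref{scale} with $d=l-1$ and $n=l-2$ gives
\[
\rho^{1/2}e_l^\pm(\W^{A_\rho})=\sum_{j\le l-2}g^\pm\big((c_j\W)^\kappa\big)+O(\rho^{1/2})=g^\pm(\W)+O(\rho^{1/2}).
\]
Also $e^0(\W^{A_\rho})\to e^0(\W)$, because $N(\rho)\to0$. The triples $(\rho^{1/2}M_l(e_l^+,e_l^-),e^0)$ are attainable by Corollary \ref{raise} and Lemma \ref{amp}, so Lemma \ref{nest}(ii) applies.
\end{proof}

\subsection{Conductors made of two materials}

We return to $\Omega$ and remove the anisotropy of the coatings. Fix $0<\alpha<\beta$ with
\begin{equation}\label{contrast}
\beta/\alpha\ge\Lambda_*:=16\Lambda^2,
\end{equation}
and put $\sigma_0:=\sqrt{\alpha\beta}$. A scalar function on $B$ is called \emph{polyhedral} if it is constant on each of the cells cut out by some finite family of planes.

\begin{lem}\label{mix}
Fix $B_\eps(\x)\Subset B$.

\textup{(i)} Under fixed ellipticity bounds, $\sigma|_B\mapsto S^\sigma_{\x,\eps}$ is continuous from $L^1(B)$ to $\mathcal L$.

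\textup{(ii)} Suppose that $\sigma_0/\Lambda\le\sigma\le\Lambda\sigma_0$ on an open polyhedral set $G\Subset B$. Then $\sigma|_G$ can be replaced by a polyhedral function with values in $\{\alpha,\beta\}$, with an arbitrarily small change of $S^\sigma_{\x,\eps}$.
\end{lem}
\begin{proof}
Fix $\p$, and let $\E_n,\E$ be the states for the conductivities $\sigma_n,\sigma$. Part (i) follows from $\|\E_n-\E\|_{\mathbf V}\le C\|(\sigma_n-\sigma)\E\|_{\bm L^2(B)}$.

For (ii) we use the $G$-closure theorem of Murat--Tartar and Lurie--Cherkaev \cite[Theorems 2.1.2 and 2.2.13]{All}. Let $\lambda^-$ and $\lambda^+$ be the harmonic and arithmetic means of $\alpha,\beta$. A symmetric matrix field is an $H$-limit of scalar functions with values in $\{\alpha,\beta\}$ if, almost everywhere, its eigenvalues $\lambda_j$ lie in $[\lambda^-,\lambda^+]$ and satisfy
\[
\sum_{j=1}^3\frac1{\lambda_j-\alpha}\le\frac1{\lambda^--\alpha}+\frac2{\lambda^+-\alpha},\qquad
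\sum_{j=1}^3\frac1{\beta-\lambda_j}\le\frac1{\beta-\lambda^-}+\frac2{\beta-\lambda^+}.
\]
To check this for $\sigma|_G$, normalize $\sigma_0=1$, $\alpha=1/k$ and $\beta=k\ge4\Lambda$. Then $\lambda^-\le2/k$ and $\lambda^+\ge k/2$, so $\lambda_j\in[\lambda^-,\lambda^+]$. The two left-hand sides are at most $4\Lambda$ and $4/k$, and the two right-hand sides are at least $k$ and $5/k$.

By locality of $H$-convergence, we obtain conductivities $\sigma_n$ that $H$-converge to $\sigma$ in $B$, take the values $\alpha,\beta$ in $G$, and equal $\sigma$ elsewhere. Let $\E'$ be the weak limit in $\mathbf V$ of a subsequence of the states. Choose $w_n\rightharpoonup x_j$ in $H^1(B)$ with $\di(\sigma_n\nabla w_n)=\di(\sigma\nabla x_j)$, so that $\sigma_n\nabla w_n\rightharpoonup\sigma\nabla x_j$. In $B$, $\di(\sigma_n\E_n)=-\di\J$ is fixed and $\rot\E_n$ is bounded in $\bm L^2$. The div-curl lemma therefore applies to both sides of
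\[
\sigma_n\E_n\cdot\nabla w_n=\E_n\cdot\sigma_n\nabla w_n ,
\]
and gives $\sigma_n\E_n\rightharpoonup\sigma\E'$. Hence $\E'=\E$, and $\mathbf D_n:=\E_n-\E\rightharpoonup0$ in $\mathbf V$.

Take a ball $B'\Subset B$ containing $G\cup B_\eps(\x)$. In $B\setminus\overline{B'}$ we have $\di(\sigma\mathbf D_n)=0$, so the div-curl lemma applied to $\sigma\mathbf D_n\cdot\overline{\mathbf D}_n$ gives $\mathbf D_n\to0$ in $\bm L^2_{\rm loc}$ there. Let $\eta$ be smooth and real, zero near $\overline{B'}$, and one outside a compact subset of $B$. Since $a_\sigma[\mathbf D_n,\eta^2\overline{\mathbf D}_n]=0$ and $\nabla\eta\times\mathbf D_n\to0$ in $\bm L^2$, we get $a_\sigma[\eta\mathbf D_n,\eta\overline{\mathbf D}_n]\to0$. Coercivity yields $\Ob\mathbf D_n\to0$. Finally, (i) allows us to replace $\sigma_n|_G$ by a polyhedral function with the same two values.
\end{proof}

Let $\Sigma_\x$ be the class of polyhedral conductivities on $B$ that equal $\sigma_0$ in some cube $\mathcal C\Subset B$ centred at $\x$, called the \emph{core}, and take the values $\alpha,\beta$ elsewhere. They are locally homogeneous at $\x$, so $S^\sigma_\x$ is defined.

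\begin{prop}\label{dense}
Let $\sigma\in\Sigma_\x$, $T\in\mathcal L$ and $\eta>0$. There is $\sigma'\in\Sigma_\x$, equal to $\sigma$ outside the core of $\sigma$, such that $\|S_\x^{\sigma'}-T\|<\eta$.
\end{prop}
\begin{proof}
Put the origin at $\x$. Each multipole $g$ defines $y_g\in\Y$ by $\langle y_g,\phi\rangle=g(\U_\phi)$. We first show that the subspace formed by the $y_g$ is dense. If $\phi\in\Y$ is orthogonal to it, then $\U_\phi$ vanishes to infinite order at $\x$, hence in the core. Suppose that $\U_\phi$ vanishes on one side of a face between two cells. Near the interior of that face it then solves the constant-coefficient equation of the other cell, so it vanishes in that cell too by analyticity. Thus $\U_\phi=0$ in $B$, and $\phi=0$ by \eqref{dual}.

Choose $g$ with $y_g$ close to the first column of $T$. By Proposition \ref{all}, some coatings $A_n$ attain the triple $\W\mapsto(g(\W),W_2(0),W_3(0))$. Replace $\sigma$ by $\sigma_0A_n$ in the core $\mathcal C$. By coercivity, the adjoint states change by at most $C\|\U_\phi\|_{\bm L^2(B_{\rho_n})}$ in $\mathbf V$. So Lemma \ref{nest}(i) applies, uniformly for $\|\phi\|\le1$. By \eqref{point}, the first column of the control-to-state map tends to $y_g$ in norm, and the other two tend to their former values.

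Fix a large $n$. Choose a smaller concentric cube $\mathcal C'$ in which $A_n=I$, and a ball $B_\eps(\x)\subset\mathcal C'$ with $m(\eps)\ne0$. Lemma \ref{mix}(ii) with $G=\mathcal C\setminus\overline{\mathcal C'}$ brings us back to $\Sigma_\x$, and by \eqref{point} it changes the map arbitrarily little. Repeat the procedure for the second and third columns, permuting the coordinates.
\end{proof}

Let $\mathcal X$ be the complete metric space of measurable functions $B\to\{\alpha,\beta\}$, with the $L^1$ distance. We can now state the main result.

\begin{teo}[Universal dipoles]\label{main}
Let $\beta/\alpha\ge\Lambda_*$, where $\Lambda_*$ is the absolute constant in \eqref{contrast}.

\textup{(i)} For every $\sigma|_B$ in a dense $G_\delta$ subset of $\mathcal X$, the universal points form a dense $G_\delta$ subset of $B$ that contains $\x_0$.

\textup{(ii)} The point $\x_0$ is universal for some $\sigma|_B\in\mathcal X$ that agrees with a polyhedral function outside each neighbourhood of $\x_0$.
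\end{teo}
\begin{proof}
Let $\mathcal X(\x,T,n)$ be the set of $\sigma\in\mathcal X$ such that $\|S^\sigma_{\x,\eps}-T\|<1/n$ for some $\eps<1/n$ with $B_\eps(\x)\Subset B$. It is open by Lemma \ref{mix}(i).

Take a polyhedral $\sigma\in\mathcal X$ and an arbitrarily small cube centred at $\x$. Give $\sigma$ the value $\sigma_0$ in this cube, apply Proposition \ref{dense}, and choose a small $\eps$ by \eqref{point}. Then apply Lemma \ref{mix}(ii) to the remaining core. The result is a polyhedral element of $\mathcal X(\x,T,n)$ that equals $\sigma$ outside the cube. In particular $\mathcal X(\x,T,n)$ is dense.

For (i), apply Baire's theorem to these sets, with $n\in\mathbb N$, with $T$ in a countable dense subset of $\mathcal L$, and with $\x$ in a countable dense subset of $B$ containing $\x_0$. For $\sigma$ in the intersection, all these $\x$ are universal. The sets $\{\x:\sigma\in\mathcal X(\x,T,n)\}$ are open, because translations are continuous in $L^2$. Their intersection is the set of universal points, which is therefore a dense $G_\delta$.

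For (ii), enumerate the sets $\mathcal X(\x_0,T,n)$ as $\mathcal X_1,\mathcal X_2,\dots$. Starting from the constant $\alpha$, construct polyhedral $\sigma_k\in\mathcal X_k$ by successive modifications in nested cubes $\mathcal C_k$ shrinking to $\x_0$. Choose $\mathcal C_{k+1}$ so small that every element of $\mathcal X$ equal to $\sigma_k$ outside $\mathcal C_{k+1}$ lies in $\mathcal X_k$. The limit then belongs to every $\mathcal X_k$.
\end{proof}

\begin{cor}[No renormalization]
Let $\x$ be universal for $\sigma$. For each $\p\ne0$, every element of $\Y$ is a cluster point of $S^\sigma_{\x,\eps}\p$ as $\eps\to0$. If $\p_\eps\in\R^3$ are arbitrary and $S^\sigma_{\x,\eps}\p_\eps\to y$ as $\eps\to0$, then $y=0$.
\end{cor}
\begin{proof}
The first assertion is immediate. If $y\ne0$, choose an injective $T\in\mathcal L$ whose range omits $y$, and radii with $S^\sigma_{\x,\eps_n}\to T$. Then $\p_{\eps_n}$ is bounded, so $y$ lies in the range of $T$, a contradiction.
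\end{proof}

A lower bound on the contrast cannot be dispensed with.

\begin{prop}[Small contrast]\label{small}
There is an absolute constant $\delta_0>0$ with the following property. Suppose that $|\sigma-\sigma_0I|\le\delta_0\sigma_0$ almost everywhere near $\x\in B$, for some constant $\sigma_0>0$. Then the cluster points of $S^\sigma_{\x,\eps}\p$ as $\eps\to0$, taken over all $\p\in\R^3$, span a space of complex dimension at most three. In particular, mixtures with $\beta/\alpha\le1+\delta_0$ have no universal points.
\end{prop}
\begin{proof}
For an adjoint state $\U$, let $\U_s$ be its mean and $[\U]_s$ its root mean square over $B_s(\x)$. For small $s$, the field $\W=\U-\G_\kappa\big(1_{B_s(\x)}(\sigma/\sigma_0-I)\U\big)$ solves \eqref{hom} in $B_s(\x)$, and $[\U-\W]_s\le\delta_0[\U]_s$. When $\kappa s^2\le1$, interior estimates give $|\W(\x)|+s\sup_{B_{s/2}(\x)}|\nabla\W|\le C[\W]_s$ with $C$ absolute. Hence, for $0<q\le\frac12$,
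\[
[\U-\U_s]_{qs}\le C\big(q+\delta_0q^{-3/2}+|m(s)-1|\big)[\U]_s .
\]
Choose $q$, then $\delta_0$, then $s_0$, so that the right-hand side is at most $\frac18[\U]_s$ for $s\le s_0$. Then
\[
|\U_{qs}|\ge|\U_s|-\tfrac18[\U]_s,\qquad[\U]_{qs}\le|\U_s|+\tfrac18[\U]_s .
\]
It follows that the inequality $|\U_s|>\frac12[\U]_s$ passes from $s$ to $qs$. Put $s_k=q^ks_0$. If $\U_{s_n}=0$, this inequality must fail at $s_0,\dots,s_n$, and therefore
\begin{equation}\label{decay}
[\U]_{s_k}\le(5/8)^k[\U]_{s_0}\qquad\text{for }k\le n .
\end{equation}
Suppose that four cluster points $y_1,\dots,y_4$ are linearly independent. For each $n$, their span contains a unit vector $\phi_n$ with $(\U_{\phi_n})_{s_n}=0$. A subsequence converges to a unit vector $\phi$ in the span, and $\U_\phi$ satisfies \eqref{decay} for all $k$. Then $(\U_\phi)_\eps\to0$ as $\eps\to0$. By \eqref{dual}, $\phi$ is orthogonal to every $y_j$, a contradiction.
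\end{proof}

\section{The control problem}

Let $\E_d,\mathbf H_d\in\bm L^2(\Omega\setminus\overline B)$ be the desired fields, and put $y_d:=(\sqrt{\nu_E}\,\E_d,\sqrt{\nu_H}\,\mathbf H_d)$. Let $\hat y$ be the orthogonal projection of $y_d$ onto $\Y$. Fix $\nu>0$ and $p_{max}>0$. For $T\in\mathcal L$ consider
\begin{equation}\label{ocp}
\min_{\p\in\mathcal P_{ad}}F_T(\p),\qquad F_T(\p):=\frac12\|T\p-y_d\|^2+\frac\nu2|\p|^2,\qquad\mathcal P_{ad}:=[-p_{max},p_{max}]^3 .
\end{equation}
By strict convexity there is a unique minimizer $\p_T$. By compactness and uniqueness, both $\p_T$ and the minimum depend continuously on $T$. Let $\p^*_\eps$ and $F^*_\eps$ be the optimal control and the optimal value for $T=S^\sigma_{\x,\eps}$. If $\sigma$ is a scalar constant in $B$ and $\x=\x_0$, then by \eqref{point} they converge to the optimal control and value of \cite{Cas}. At a universal point we have the following instead.

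\begin{teo}[Cluster points of optimal controls and values]\label{control}
Let $\x$ be universal for $\sigma$, and let $\nu>0$. As $\eps\to0$, the sets of cluster points of $\p^*_\eps$ and of $F^*_\eps$ are exactly
\[
\Big\{\p\in\mathcal P_{ad}:\ |\p|\le\frac{\|\hat y\|}{2\sqrt\nu}\Big\}\qquad\text{and}\qquad\Big[\tfrac12\|y_d-\hat y\|^2,\ \tfrac12\|y_d\|^2\Big].
\]
No choice of $\sigma|_B$ and $\x$ gives larger sets.
\end{teo}
\begin{proof}
By universality and continuity, it suffices to show that these sets are the closures of the ranges of $T\mapsto\p_T$ and $T\mapsto F_T(\p_T)$ on $\mathcal L$. The optimality condition for \eqref{ocp} is
\[
\re\langle T\p_T-y_d,T(\p-\p_T)\rangle+\nu\,\p_T\cdot(\p-\p_T)\ge0\qquad\forall\p\in\mathcal P_{ad}.
\]
Taking $\p=0$ gives
\[
\nu|\p_T|^2\le\re\langle\hat y-T\p_T,T\p_T\rangle\le\tfrac14\|\hat y\|^2 .
\]
Conversely, let $\mathbf q\in\mathcal P_{ad}\setminus\{0\}$ satisfy this bound. Choose $s\in(0,1)$ with $s(1-s)\|\hat y\|^2=\nu|\mathbf q|^2$, and put $T\p=s(\p\cdot\mathbf q)\hat y/|\mathbf q|^2$. Then $\nabla F_T(\mathbf q)=0$, so $\p_T=\mathbf q$. The control $0$ is obtained from $T=0$.

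The minimum lies between $\frac12\|y_d-\hat y\|^2$ and $F_T(0)=\frac12\|y_d\|^2$, and the upper value is attained for $T=0$. For $T\p=p_1\hat y/s$, the control $(s,0,0)$ has cost $\frac12\|y_d-\hat y\|^2+\frac\nu2s^2$, which tends to the lower value as $s\to0$. The intermediate values occur because $\mathcal L$ is connected.
\end{proof}

\begin{rmk}
The lower endpoint is the infimum of the tracking term over all complex currents in $B$, with no constraint and no control cost. At a universal point it is approached with three bounded, penalized real controls.
\end{rmk}

\begin{rmk}
The effect is already visible for exact point dipoles under local homogeneity, provided the core may shrink while $B$ stays fixed. By Proposition \ref{dense}, the optimal controls for $T=S^\sigma_{\x_0}$, $\sigma\in\Sigma_{\x_0}$, are dense in the first set of Theorem \ref{control}.
\end{rmk}

\begin{rmk}
We have not determined the critical ratio $\beta/\alpha$ for the existence of universal points; we only place it between $1+\delta_0$ and $\Lambda_*$. Genericity in Theorem \ref{main} is topological, and nothing is claimed about the Lebesgue measure of the set of universal points.
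\end{rmk}

\end{document}
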